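# DETERMINING ACTIVE MANIFOLDS FROM THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm identifies an active manifold when its iterates eventually lie on it. We ask whether the iterates then reveal which manifold it is. We consider real-analytic, prox-regular, partly smooth problems at a nondegenerate critical point with quadratic growth, and almost every nearby starting point.

For gradient projection and the proximal point method, with constant short steps and nonresonant multipliers $\mu_1>\dots>\mu_d$, the least dimension of a $\mathcal C^p$ manifold ($p\ge2$) containing the limit and the late iterates is exactly the number of indices with $\mu_i>\mu_1^p$. For Newton's method with a generic third derivative, conditioning plays no role: every such manifold contains the active manifold to order $p-1$, and a singular value test on consecutive steps eventually returns the correct dimension. In the Newton case, and in the first-order case with multiplicatively independent multipliers, finitely many exact iterates determine all polynomial equations of the active manifold up to any given degree.

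*Key words:* Nonsmooth Optimization, Active Manifold, Partly Smooth, Newton's Method, Superattracting Fixed Point

## 1. Introduction

Apply the proximal point method, with parameter 1, to

$$\varphi(x)=\tfrac12x_1^2+2x_2^2+|x_3|.$$

The third coordinate soon becomes zero, while each step divides the first two by 2 and by 5. The method therefore identifies the active manifold, the plane $x_3=0$. However, if $x_1\ne0$, the late iterates also lie on a $\mathcal C^2$ curve

$$x_2=\gamma|x_1|^{\log_25},\qquad x_3=0.$$

This curve is the active manifold of another convex function, on which the method takes the same steps (Example 4.1). The late iterates do not tell us whether the active manifold is a plane or a curve.

Hare and Lewis [1], unifying work such as [2,3], showed that gradient projection, Newton-like methods and the proximal point method all identify the active manifold of a prox-regular partly smooth problem at a nondegenerate critical point. They motivate this by the value of *knowing* that manifold. Our question concerns the gap between the two notions:

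> Which manifolds does a single run identify, and when is the active manifold the smallest of them?

Drusvyatskiy and Lewis [6] proved that the active manifold is locally minimal among sets that capture *all* approximately critical sequences. A single run is only one such sequence. Practical methods such as [7] read the manifold from a formula for the proximal mapping, which a black-box solver need not supply. Studies of individual trajectories [8–10] describe their rates and limiting directions. We know of no earlier answer to the question above.

We answer it for analytic problems with quadratic growth, from almost every nearby starting point. For first-order methods with constant short steps and independent multipliers, a $\mathcal C^p$ manifold through the run must contain the active manifold to order $\lfloor p/\rho\rfloor$. Here $\rho$ tends to the condition number as the step size tends to zero (Theorem 3). For Newton's method with a generic third derivative, the order is $p-1$ whatever the conditioning (Theorem 5). Neither order can be improved in general. Thus the method with the sparsest iterates can reveal the most.

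The first-order result rests on classical linearization. Most of the work concerns Newton's method, whose iteration has zero derivative at the solution. Our results are local and assume exact arithmetic.

### 1.1. Notation

Subdifferentials and regularity are as in [1]. For a multi-index $\alpha\in\mathbf N^d$ we write $w^\alpha=\prod_i w_i^{\alpha_i}$. Powers of maps denote iterates, a *form* is a homogeneous polynomial, and $\operatorname{ord}_uh$ is the order of vanishing of $h$ at $u$. The letter $C$ denotes constants that may change from line to line. All manifolds are embedded and **contain the limit point** $\bar x$.

## 2. Definitions and Tools

We minimize $\varphi=f+g$ on $\mathbf R^n$. Recall from [4] that $\varphi$ is *partly smooth* at $\bar x$ relative to a manifold $\mathcal M$ when four properties hold:

- $\varphi|_{\mathcal M}$ is smooth;
- $\varphi$ is regular and has a subgradient at each point of $\mathcal M$ near $\bar x$;
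- the affine span of $\partial\varphi(\bar x)$ is parallel to the normal space $N_{\mathcal M}(\bar x)$;
- $\partial\varphi$ is continuous at $\bar x$ relative to $\mathcal M$.

**Standing assumptions.** The function $f$ is real-analytic. The function $g$ is lower semicontinuous, finite at $\bar x$, and continuous there relative to its domain. The sum $\varphi$ is prox-regular at $\bar x$ and partly smooth there relative to an analytic manifold $\mathcal M$ of dimension $d\ge2$. The restriction $\varphi|_{\mathcal M}$ is analytic and grows quadratically from $\bar x$, and $0\in\operatorname{rint}\partial\varphi(\bar x)$.

Choose orthonormal coordinates in which $\bar x=0$ and the tangent space to $\mathcal M$ is $\mathbf R^d\times\{0\}$, which we identify with $\mathbf R^d$. Parametrize $\mathcal M$ as a graph over this space by $\psi(z)=z+O(|z|^2)$, and put

$$\Phi=\varphi\circ\psi,\qquad A=\nabla^2\Phi(0)\succ0,\qquad c(z)=\tfrac16\nabla^3f(0)[z,z,z]\quad(z\in\mathbf R^d).$$

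Let $B$ be the leading $d\times d$ block of $\nabla^2f(0)$.

Each method we study moves from $x$ to a point $y$ satisfying

$$0\in\nabla f(x)+H(x)(y-x)+\partial g(y).\tag{1}$$

We consider two cases.

- In the *first-order case*, $H=RI$, where $R>0$ and $RI-B\succ0$. This includes gradient projection with step $1/R$, where $g$ is an indicator function, and the proximal point method, where $f=0$.
- In the *Newton case*, $H=\nabla^2f$.

We use the following result of [5], restated in [1, Thm 1]: under our assumptions, if $y_k\to\bar x$, $\varphi(y_k)\to\varphi(\bar x)$ and $\operatorname{dist}(0,\partial\varphi(y_k))\to0$, then $y_k\in\mathcal M$ for all large $k$. It reduces (1) to a smooth iteration, in a manner familiar from [7,8].

**Theorem 1 (Reduction).** *There are a neighbourhood $U$ of $0$ and an analytic map $F:U\to\mathbf R^d$ such that, for each $x\in U$, the unique solution of (1) in $U$ is $y=\psi(F(x))$. The resulting iterates converge to $0$. The map $T=F\circ\psi$ satisfies*

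$$DT(0)=\bigl(I+(RI-B)^{-1}A\bigr)^{-1}\tag{2}$$

*in the first-order case, and*

$$T(z)=Q(z)+O(|z|^3),\qquad Q=A^{-1}\nabla c,\tag{3}$$

*in the Newton case.*

**Proof:** Condition (1) says that

$$v(x,y):=\nabla f(y)-\nabla f(x)-H(x)(y-x)\in\partial\varphi(y).$$

If $x$ and $y$ are small, so is $v(x,y)$, and the quoted result gives $y=\psi(z)$ for some $z$. By regularity, $\partial\varphi(y)$ is a convex subset of the affine space

$$L_z=\{v:D\psi(z)^{\top}v=\nabla\Phi(z)\}.$$

Conversely, $\partial\varphi(0)$ contains a simplex that is a neighbourhood of $0$ in $L_0$. Approximating its vertices by continuity of $\partial\varphi$ shows that, for small $z$, every sufficiently small vector of $L_z$ lies in $\partial\varphi(\psi(z))$. Hence (1) is locally equivalent to

$$y=\psi(z),\qquad \nabla\Phi(z)=D\psi(z)^{\top}v(x,\psi(z)).\tag{4}$$

At the origin, the derivative of this equation in $z$ is $A+RI-B$ in the first-order case and $A$ in the Newton case. The implicit function theorem gives $F$ on a ball $U_0$, and differentiation gives (2). In the Newton case $DF(0)=0$ and

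$$v(x,y)=\tfrac12\nabla^3f(x)[y-x,y-x]+O(|y-x|^3),$$

which gives (3).

The matrix $(RI-B)^{-1}A$ is similar to a positive definite matrix. So in both cases $T$ is a local contraction in some norm. Choose a small ball $V$ in that norm with $\psi(V)\subset U_0$, and take $U=U_0\cap F^{-1}(V)$. □

A *run* is a sequence $x_0,x_1,\ldots$ in $U$ generated by (1). For $k\ge1$ we have $x_k=\psi(z_k)$ and $z_{k+1}=T(z_k)$. Any sequence generated by (1) and converging to $\bar x$ has a tail that is a run.

A property holds for *almost every run* if the exceptional starting points form a Lebesgue null set that also meets $\mathcal M$ in a set of $d$-dimensional measure zero. In all our theorems $\det DT\not\equiv0$. The analytic maps $F$ and $T$ then have rank $d$ almost everywhere, so they pull null sets back to null sets. It therefore suffices to prove statements about tails for almost every orbit of $T$ in an arbitrarily small ball.

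**Definition 2.1.** A run *identifies* a manifold $\mathcal N$ if $x_k\in\mathcal N$ for all large $k$. We say that $\mathcal N$ *contains $\mathcal M$ to order $m$* if

$$\operatorname{dist}(x,\mathcal N)=o(|x-\bar x|^m)\quad\text{as }x\to\bar x\text{ in }\mathcal M.$$

A *relation* of the run is a function $h$, defined near $0\in\mathbf R^d$, with $h(z_k)=0$ for all large $k$.

Containment to order 1 means inclusion of the tangent spaces at $\bar x$. An analytic manifold that contains $\mathcal M$ to every order contains a neighbourhood of $\bar x$ in $\mathcal M$.

**Lemma 2.** *Let $p\ge1$.*

(i) *If a run identifies a $\mathcal C^p$ manifold $\mathcal N$, there are $\mathcal C^p$ relations $h_j$ with $\operatorname{dist}(\psi(z),\mathcal N)\le C\max_j|h_j(z)|$ and $\dim\mathcal N\ge\dim\bigcap_j\ker Dh_j(0)$.*

(ii) *If $d<n$ and $h$ is a $\mathcal C^p$ (or analytic) relation, the run identifies a $d$-dimensional manifold $\mathcal N_h$ of the same class with $\operatorname{dist}(\psi(z),\mathcal N_h)\ge|h(z)|/C$.*

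**Proof:** For (i), compose the components of a submersion defining $\mathcal N$ with $\psi$. For (ii), take the Lipschitz graph $\mathcal N_h=\{\psi(z)+h(z)e_n\}$, where $e_n$ is the last coordinate vector. □

## 3. Algorithms

### 3.1. Gradient Projection and Proximal Point Methods

By (2), the matrix $DT(0)$ is diagonalizable, with eigenvalues

$$1>\mu_1\ge\dots\ge\mu_d>0,$$

called the *multipliers*. They are *nonresonant* if they are distinct and $\mu_i\ne\mu^\alpha$ whenever $|\alpha|\ge2$. They are *independent* if $\mu^\alpha\ne\mu^\beta$ whenever $\alpha\ne\beta$. Independence implies nonresonance. Put

$$\rho=\frac{\log\mu_d}{\log\mu_1}.$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$. Then $\rho\to\lambda_d/\lambda_1$ as $R\to\infty$. Two cases are explicit.

- If $B=0$, as for the proximal point method or a linear $f$, then $\mu_i=(1+\lambda_i/R)^{-1}$.
- If $B=A$, as for polyhedral constraints, then $\mu_i=1-\lambda_i/R$ and $\rho\ge\lambda_d/\lambda_1$.

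Poon and Liang [9] and Bégout et al. [10] show how first-order trajectories align with an eigendirection. Ratios of logarithms of multipliers are known to govern the smoothness of slow invariant manifolds [11]. Independent multipliers yield Zariski dense orbits in [12], and analytic relations on attracted orbits are studied in [13]. Theorem 3 applies these ideas to arbitrary finitely smooth manifolds, which need not be invariant.

**Theorem 3.** *In the first-order case, suppose the multipliers are nonresonant. For almost every run, the following hold for all integers $p\ge2$.*

(a) *The least dimension of a $\mathcal C^p$ manifold identified by the run is*

$$r_p=\#\{i:\mu_i>\mu_1^p\}.$$

*It equals $d$ if and only if $p>\rho$.*

(b) *Suppose the multipliers are independent. Then every identified $\mathcal C^p$ manifold contains $\mathcal M$ to order $\lfloor p/\rho\rfloor$, and if $d<n$ some such manifold fails to do so to the next order. The run has no nonzero analytic relation, so every identified analytic manifold contains $\mathcal M$ near $\bar x$.*

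(c) *If the multipliers are not independent and $d<n$, the run identifies a $d$-dimensional analytic manifold that differs from $\mathcal M$ in every neighbourhood of $\bar x$.*

**Proof:** Poincaré's theorem [14, §25] says that an analytic contraction with nonzero nonresonant multipliers is analytically linearizable. So there are real-analytic coordinates $w$ in which $T$ is the map $w\mapsto(\mu_iw_i)_i$. Along almost every run we have $w_i=a_i\mu_i^k$ for large $k$, with all $a_i\ne0$.

Let $h$ be a $\mathcal C^p$ relation, with Taylor coefficients $h_\alpha$ in these coordinates. Then

$$\sum_{|\alpha|\le p}h_\alpha a^\alpha(\mu^\alpha)^k=o(\mu_1^{pk}).$$

Group the terms with equal bases $\mu^\alpha$. The largest base with a nonzero total coefficient must be less than $\mu_1^p$, so

$$\sum_{|\alpha|\le p,\ \mu^\alpha=t}h_\alpha a^\alpha=0\qquad\text{for every }t\ge\mu_1^p.\tag{5}$$

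(a) Take $t=\mu_i$ with $i\le r_p$. By nonresonance the sum in (5) has a single term, so $\partial h/\partial w_i(0)=0$. Lemma 2(i) gives the lower bound $r_p$.

For $j>r_p$, nonresonance gives $\rho_j:=\log\mu_j/\log\mu_1>p$. The equations

$$w_j=a_j|w_1/a_1|^{\rho_j}\qquad(j>r_p)$$

therefore define a $\mathcal C^p$ submanifold of $\mathcal M$ of dimension $r_p$. The run identifies it.

(b) Now every sum in (5) has at most one term. If $|\alpha|\le p/\rho$, then $\mu^\alpha\ge\mu_d^{|\alpha|}\ge\mu_1^p$, so $h_\alpha=0$. Lemma 2(i) gives the stated order, and letting $p\to\infty$ shows that analytic relations vanish.

For $m=\lfloor p/\rho\rfloor+1$ we have $m\rho>p$. Hence

$$h=w_d^m-a_d^m|w_1/a_1|^{m\rho}$$

is a $\mathcal C^p$ relation that is not $o(|w|^m)$. Apply Lemma 2(ii).

(c) If $\mu^\alpha=\mu^\beta$ with $\alpha\ne\beta$, apply Lemma 2(ii) to $h=a^\beta w^\alpha-a^\alpha w^\beta$. □

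Under mild conditions on $A$, independence fails only for exceptional parameters.

**Proposition 4.** *Suppose that either*

(i) *the $\lambda_i$ are linearly independent over $\mathbf Q$, or*

(ii) *the $\lambda_i$ are distinct, and $B=0$ or $B=A$.*

*Then the multipliers are independent for all but countably many admissible $R$. In case (ii), only finitely many rational values of $R$ are exceptional.*

**Proof:** Put $s=1/R$. Up to order, $\mu_i^{-1}=1+s\tau_i(s)$, where the $\tau_i(s)$ are the eigenvalues of $(I-sB)^{-1/2}A(I-sB)^{-1/2}$. By Rellich's theorem they can be labelled analytically on the interval where $I-sB\succ0$, with $\tau_i(0)=\lambda_i$.

For nonzero $m\in\mathbf Z^d$, the analytic function $\sum_im_i\log\mu_i(s)$ is not identically zero. In case (i) its derivative at $0$ is nonzero. In case (ii) its derivative is a rational function with a pole. So it has only countably many zeros.

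For the last claim we use [15, Thm 1]: if an irreducible curve in $\mathbf G_m^d$, defined over $\overline{\mathbf Q}$, lies in no translate of a proper subtorus, then its algebraic points with multiplicatively dependent coordinates have bounded height.

The ring generated over $\mathbf Q$ by the $\lambda_i$, their inverses, and the inverses of their differences is finitely generated, so it has a homomorphism to $\overline{\mathbf Q}$. The images $\lambda_i'$ are distinct and nonzero. For rational $s$, a multiplicative relation among the numbers $1\pm s\lambda_i$ passes to the numbers $1\pm s\lambda_i'$, which are nonzero for all but finitely many $s$. The line $s\mapsto(1\pm s\lambda_i')_i$ satisfies the hypothesis of the quoted theorem. The exceptional rational $s$ therefore have bounded height, so there are finitely many. □

### 3.2. Newton's Method

By (3), Newton's method is governed by the quadratic map $Q$, which we extend to $\mathbf C^d$. This viewpoint goes back at least to Hubbard and Papadopol [16]. We assume that $Q$ has no periodic critical direction:

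**(N)** *There is no nonzero $u\in\mathbf C^d$ with $\det DQ(u)=0$ and $Q^l(u)\in\mathbf Cu$ for some $l\ge1$.*

Since $DQ(u)u=2Q(u)$, condition (N) implies that $Q$ vanishes only at $0$. Hence $Q$ is a finite surjective map, and $\det DT\not\equiv0$.

**Theorem 5.** *In the Newton case, suppose (N) holds. Almost every run has the following properties.*

(a) *For every integer $p\ge2$, every identified $\mathcal C^p$ manifold contains $\mathcal M$ to order $p-1$. In particular, the least dimension of an identified $\mathcal C^2$ manifold is $d$.*

(b) *The run has no nonzero analytic relation, so every identified analytic manifold contains $\mathcal M$ near $\bar x$.*

(c) *Let $X_k$ be the $n\times n$ matrix with columns*

$$\frac{x_{j+1}-x_j}{|x_{j+1}-x_j|},\qquad k\le j<k+n.$$

*For all large $k$, exactly $d$ singular values of $X_k$ exceed $|x_{k+1}-x_k|^{1/2}$. The span of the corresponding left singular vectors converges to the tangent space of $\mathcal M$ at $\bar x$.*

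Adding a cubic form to $f$ changes neither the standing assumptions nor $A$. The next result therefore shows that Theorem 5 applies after almost every such perturbation of any problem in our class.

**Proposition 6.** *For each $A\succ0$, condition (N) holds for almost every real cubic form $c$.*

**Proof:** Fix $l$. By projective elimination, the complex cubic forms for which (N) fails with this $l$ make up an algebraic set. It suffices to show that this set is proper. A linear change of variables conjugates $Q$ and replaces $A$ by a congruent matrix, so one example, with any $A\succ0$, is enough.

Take $c=\frac13\sum z_i^3$ and $A^{-1}=I+taa^\top$, where $a=(2,4,\ldots,2^d)$ and $t$ is small. The map

$$Q_t(z)=(I+taa^\top)(z_1^2,\ldots,z_d^2)^\top$$

vanishes only at $0$, and its critical set is $z_1\cdots z_d=0$. After rescaling, a direction fixed by $Q_t^l$ gives a nonzero solution of $Q_t^l(z)=z$.

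At $t=0$ this system has $2^{ld}$ solutions, all simple, and their coordinates are zero or roots of unity. They continue analytically in $t$, and by Bézout's theorem there are no others.

Let $z(t)$ be a nonzero branch with $z_i(0)=0$, and put $y(t)=Q_t^{l-1}(z(t))$. Then $y_j(0)^2=z_j(0)$ for all $j$, so

$$z_i(t)=y_i(t)^2+ta_i\sum_ja_jy_j(t)^2=ta_i\sum_j2^jz_j(0)+O(t^2).$$

The last sum is nonzero, because its final nonzero term exceeds all the others together in modulus. Thus, for small $t>0$, no nonzero solution is critical. □

We prove Theorem 5 using three lemmas. The first two follow the strategy used for equidistribution on complex projective space [17,18]: a bound on multiplicities limits how fast volumes can shrink. Here we need the estimate for real volume and a nonhomogeneous local map. The counting argument in Lemma 7 is of the type used in [19].

**Lemma 7.** *Under (N), there are integers $N,M\ge1$ with $M+1<2^N$ such that $\det D(Q^N)$ vanishes to order at most $M$ at every nonzero point.*

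**Proof:** Let $\widetilde Q$ be the map induced by $Q$ on complex projective space, and put $\Delta=\det DQ$. For an algebraic subset $Y$ of $\{\Delta=0\}$, let $v_Y(N)$ be the largest number of visits to $Y$ among $N$ consecutive points of an orbit of $\widetilde Q$. We show that $v_Y(N)=o(N)$ by induction on $\dim Y$, starting from the empty set. We may assume that $Y$ is irreducible.

Fakhruddin [20, Thm 5.1] proved that a dominant self-morphism $\phi$ of a complex projective variety has Zariski dense periodic points if $\phi^*\mathcal L\otimes\mathcal L^{-1}$ is ample for some line bundle $\mathcal L$. If $\widetilde Q^l(Y)\subset Y$, this applies to $\phi=\widetilde Q^l|_Y$ and $\mathcal L=\mathcal O(1)|_Y$, contradicting (N). Hence each set

$$Y_l=Y\cap\widetilde Q^{-l}(Y),\qquad l\ge1,$$

has smaller dimension than $Y$.

Fix $L\ge1$. A visit to $Y$ is either a visit to $Y_1\cup\dots\cup Y_L$, or is followed by $L$ steps outside $Y$. So $v_Y(N)\le o(N)+N/L+1$. Since $L$ is arbitrary, the claim follows.

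Next let $e(u)$ be the local multiplicity of $Q$ at $u$. It equals 1 when $\Delta(u)\ne0$, and is at most $2^d$ by Bézout's theorem. For holomorphic $h$,

$$\operatorname{ord}_u(h\circ Q)\le e(u)\operatorname{ord}_{Q(u)}h.\tag{6}$$

Indeed, the local algebra of $Q$ at $u$ has dimension $e(u)$, which gives $|z-u|^{e(u)}\le C|Q(z)-Q(u)|$ near $u$. Since $Q$ is open, (6) follows. (See [21, §5] for these facts about finite maps.)

We have $\det D(Q^N)=\prod_{j<N}\Delta\circ Q^j$ and $\deg\Delta=d$. Repeated use of (6) bounds the order of this product at any nonzero point by

$$M=Nd\,2^{\,d\,v_{\{\Delta=0\}}(N)}=2^{o(N)}.$$

Take $N$ large. □

Write $u_k=z_k/|z_k|$ for the direction of the $k$th iterate.

**Lemma 8.** *Assume (N), and let $\Gamma$ be a nonzero real form of degree $\ell\ge1$. For almost every run, all $z_k$ are nonzero and, for each $\delta>0$,*

$$|\Gamma(u_k)|\ge|z_k|^\delta\qquad\text{for all large }k.$$

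**Proof:** We use a standard sublevel estimate. Suppose a polynomial $J$ vanishes to order at most $M$ at each point of a compact set $K$. Then

$$\operatorname{vol}\{w\in K:|J'(w)|\le\eta\}\le C\eta^{1/M}\qquad(\eta>0),\tag{7}$$

uniformly over functions $J'$ sufficiently $\mathcal C^M$-close to $J$ near $K$. To see this, cover $K$ by finitely many boxes on each of which a directional derivative of $J$ of order at most $M$ is bounded away from zero. Then use Fubini's theorem and the one-variable fact [22] that $|\phi^{(m)}|\ge1$ on an interval implies that $\{|\phi|\le\eta\}$ has length at most $C_m\eta^{1/m}$.

Take $N,M$ from Lemma 7, and put $q=2^N$ and $G=T^N$. Work in a small ball on which, for some $b\ge1$,

$$b^{-1}|z|^2\le|T(z)|\le b|z|^2,\qquad b|z|\le\tfrac12.\tag{8}$$

Use the measure $d\nu=|z|^{-d}dz$, which gives the same mass to all shells

$$\Sigma_r=\{r/2\le|z|\le r\}.$$

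*One step.* The maps $w\mapsto r^{-q}G(rw)$ converge to $Q^N$ with all derivatives as $r\to0$. Their Jacobian determinants $J_r$ therefore satisfy (7) on $\Sigma_1$, uniformly for small $r$. The Jacobian of $G$ with respect to $\nu$ is

$$\jmath(z)=|\det DG(z)|\,\frac{|z|^d}{|G(z)|^d}\ \ge\ \frac{|J_r(z/r)|}{C}\qquad(z\in\Sigma_r).$$

Consequently $\nu(\Sigma_r\cap\{\jmath\le\eta\})\le C\eta^{1/M}$. Also, $G$ is a finite holomorphic germ of multiplicity $q^d$, so each point has at most $q^d$ preimages in a small ball.

Let $E$ be a compact set covered by $L$ small shells. Splitting $E$ according to whether $\jmath\le\eta$, the area formula gives

$$\nu(E)\le CL\eta^{1/M}+q^d\eta^{-1}\nu(G(E)).$$

Choosing $\eta=\nu(G(E))^{M/(M+1)}$, or letting $\eta\to0$ if this number is zero, we obtain

$$\nu(E)\le CL\,\nu(G(E))^{1/(M+1)}.\tag{9}$$

*Many steps.* Fix a small shell $\Sigma$. By (8), the set $G^i(\Sigma)$ is covered by $Cq^i$ shells. Iterating (9), for compact $E\subset\Sigma$ we get

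$$\nu(E)\le\prod_{i<k}(Cq^i)^{(M+1)^{-i}}\cdot\nu(G^k(E))^{(M+1)^{-k}}\le C\,\nu(G^k(E))^{(M+1)^{-k}},$$

with $C$ independent of $k$, because $M+1\ge2$.

For $\epsilon>0$ put

$$E_k=\bigl\{z\in\Sigma:\ |\Gamma(G^k(z)/|G^k(z)|)|\le e^{-\epsilon q^k}\bigr\}.$$

Applying (7) to $\Gamma$ in each shell gives $\nu(G^k(E_k))\le Cq^ke^{-\epsilon q^k/\ell}$. Hence

$$\nu(E_k)\le C\exp\Bigl(-\frac\epsilon\ell\Bigl(\frac q{M+1}\Bigr)^k\Bigr).$$

This is summable because $q>M+1$. By the Borel–Cantelli lemma, almost every point of $\Sigma$ lies in only finitely many $E_k$.

Apply this to countably many shells and values of $\epsilon$, and to the points $z,T(z),\ldots,T^{N-1}(z)$. For almost every small $z$ and every $\epsilon>0$, the orbit $z_k=T^k(z)$ then satisfies $|\Gamma(u_k)|>e^{-\epsilon2^k}$ for all large $k$. Finally, (8) gives $0<|z_k|\le2^{-2^k}$, which proves the lemma. □

Lemma 8 handles one form at a time, whereas we must exclude uncountably many relations, which may depend on the run. A determinant reduces them to countably many forms. The next lemma is the classical Casoratian criterion in our setting.

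**Lemma 9.** *Assume (N). Let $m\ge1$, and let $P_1,\ldots,P_K$ be the monomials of degree $m$ in $d$ variables. Then the form*

$$W_m(u)=\det\bigl[P_i(Q^j(u))\bigr]_{0\le j<K,\ 1\le i\le K}$$

*is not identically zero.*

**Proof:** Let $\mathbf K$ be the field of rational functions on $\mathbf C^d$ that are homogeneous of degree zero, and let $\sigma$ be its endomorphism $\phi\mapsto\phi\circ Q$.

The only elements fixed by $\sigma$ are constants. Indeed, write $\phi$ as a quotient of coprime forms of degree $\ell$. Their compositions with $Q$ remain coprime, because the finite map $Q$ preserves codimension. These compositions have degree $2\ell$, so $\sigma\phi=\phi$ forces $\ell=0$.

Put $\xi=(P_i/P_1)_i$. If $W_m\equiv0$, then for some $r<K$ the vector $\sigma^r\xi$ lies in the $\mathbf K$-span $S$ of $\xi,\ldots,\sigma^{r-1}\xi$. Thus $S$ is a proper subspace of $\mathbf K^K$ with $\sigma S\subset S$. Applying $\sigma$ to the reduced row echelon basis of $S$ gives another such basis. By uniqueness its entries are fixed by $\sigma$, hence constant. Some nonzero constant vector therefore annihilates $S$, and in particular $\xi$. This contradicts the linear independence of the monomials. □

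**Proof of Theorem 5:** By Lemmas 8 and 9, almost every run satisfies, for every $m\ge1$,

$$|W_m(u_k)|\ge|z_k|^{1/4}\qquad\text{for all large }k.\tag{10}$$

The map $\widehat Q(u)=Q(u)/|Q(u)|$ is Lipschitz on the real unit sphere. By (3), for each fixed $j$,

$$u_{k+j}=\widehat Q^j(u_k)+O(|z_k|).\tag{11}$$

Moreover, $Q^j(u_k)$ is a positive multiple of $\widehat Q^j(u_k)$, with factor bounded above and away from zero.

(a), (b). Let $h$ be a $\mathcal C^p$ relation. Suppose its Taylor polynomial of degree $p-1$ is nonzero, with lowest nonzero form $P$ of degree $m$. Then $m\ge1$ and

$$0=h(z_k)=P(z_k)+O(|z_k|^{m+1}),$$

so $P(u_k)=O(|z_k|)$. By (11), $P(Q^j(u_k))=O(|z_k|)$ for each $j<K$.

Thus the bounded matrix defining $W_m(u_k)$ sends the fixed nonzero coefficient vector of $P$ to a vector of size $O(|z_k|)$. Cramer's rule gives $W_m(u_k)=O(|z_k|)$, contradicting (10). Therefore $h(z)=O(|z|^p)$. Lemma 2(i) gives (a), and letting $p\to\infty$ gives (b).

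(c) We have $x_{k+1}-x_k=-z_k+O(|z_k|^2)$, so

$$X_k=-[u_k,\ldots,u_{k+n-1}]+O(|z_k|).$$

The bracketed matrix has range in $\mathbf R^d$. By (10) with $m=1$, and (11), its first $d$ columns have determinant at least $|z_k|^{1/4}/C$ in modulus. Hence the $d$th singular value of $X_k$ is at least $|z_k|^{1/4}/C$, and all later ones are $O(|z_k|)$. The threshold $|x_{k+1}-x_k|^{1/2}\sim|z_k|^{1/2}$ eventually separates the two groups.

Each of the first $d$ left singular vectors has the form $X_ky/s$, where $|y|=1$ and $s\ge|z_k|^{1/4}/C$. Its component normal to $\mathbf R^d$ is therefore $O(|z_k|^{3/4})$. □

### 3.3. Recovery from Finitely Many Iterates

Many active manifolds in applications are algebraic. For these, the preceding theorems give an exact finite procedure. Let $n_D$ be the dimension of the space of restrictions to $\psi(V)$ of polynomials of degree at most $D$, so that $n_D\le\binom{n+D}{n}$.

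**Corollary 10.** *Assume the hypotheses of Theorem 3(b) or of Theorem 5. For almost every run and all $D,k\ge1$, a polynomial of degree at most $D$ vanishes on $\mathcal M$ near $\bar x$ if and only if it vanishes at $x_k,\ldots,x_{k+n_D-1}$. No smaller set of points of $\psi(V)$ has this property.*

**Proof:** Let $\xi:V\to\mathbf R^{n_D}$ list a basis of the restricted polynomials, composed with $\psi$. Let $r$ be the largest integer for which

$$\xi(z),\ \xi(T(z)),\ \ldots,\ \xi(T^{r-1}(z))$$

are linearly independent for some $z$. By analyticity they are then independent for almost every $z$. So along almost every run, any $r$ consecutive vectors $\xi(z_k)$ are independent, while any $r+1$ are dependent.

It follows that all the $\xi(z_k)$ lie in one $r$-dimensional subspace. If $r<n_D$, this gives a nonzero analytic relation, which is impossible. Thus $r=n_D$, which proves the equivalence. The last assertion is a dimension count. □

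In particular, if $\mathcal M$ is locally defined by equations of degree at most $D$, one null space computation on $\binom{n+D}{n}$ consecutive iterates recovers it. No knowledge of $f$, $g$ or $d$ is needed.

## 4. Necessity of the Hypotheses

Our first example shows that the smaller manifolds in Theorem 3(a) can be active manifolds of convex problems. The other two show that Theorem 5 needs a condition such as (N), and that its order $p-1$ is sharp.

**Example 4.1 (Conditioning and Proximal Points).** Let $\varphi$ be the function from the introduction, restricted to $|x_1|\le1$, and put $\rho=\log_25\in(2,3)$. For $\gamma\in\mathbf R$ choose $\epsilon>0$ with $\epsilon|\gamma|\rho(\rho-1)\le\frac12$, and define

$$\varphi_\gamma(x)=\varphi(x)+\epsilon\,\bigl|x_2-\gamma|x_1|^\rho\bigr|.$$

This is a maximum of two convex functions, hence convex. It is partly smooth at $0$ relative to the $\mathcal C^2$ curve

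$$\mathcal N_\gamma=\{x_2=\gamma|x_1|^\rho,\ x_3=0\}.$$

It grows quadratically, and $\partial\varphi_\gamma(0)=\{0\}\times[-\epsilon,\epsilon]\times[-1,1]$. So it satisfies the hypotheses of [1, Thm 4].

The proximal mapping of $\varphi$ with $R=1$ preserves $\mathcal N_\gamma$. Since $\varphi_\gamma\ge\varphi$, with equality on $\mathcal N_\gamma$, the two functions generate the same sequence from each point of $\mathcal N_\gamma$ in their domain.

Now consider any rule that estimates the dimension of the active manifold from the iterates alone. Suppose it returns 2 for $\varphi$ from almost every start in the plane $x_3=0$. By Fubini's theorem, for almost every $\gamma$ it also returns 2 for $\varphi_\gamma$ from almost every start on $\mathcal N_\gamma$. The correct answer there is 1. □

In the remaining examples, $\chi$ is a smooth function supported in $(\frac12,\frac32)$ with $\chi(1)=1$.

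**Example 4.2 (Critical Directions and Newton).** Take

$$f(x)=x_1^2+x_1^3+x_2^2+x_2^3,\qquad g(x)=|x_3|.$$

Then $Q(z)=\frac32(z_1^2,z_2^2)$ vanishes only at $0$, but the direction $(1,0)$ is fixed and critical, so (N) fails.

Each of the first two coordinates follows the recursion $t\mapsto3t^2/(2+6t)$ of [1, Example 4.2]. This preserves the open region $0<x_2<x_1^3$, $x_1<\frac1{10}$. For a run starting there, write $(s_k,t_k)$ for the first two coordinates of its iterates. The run identifies the curve

$$x_2=\sum_kt_k\,\chi(x_1/s_k),\qquad x_3=0.$$

The summands have disjoint supports, and their $j$th derivatives are $O(s_k^{3-j})$. The curve is therefore $\mathcal C^2$, although $d=2$. □

**Example 4.3 (Loss of One Derivative).** Using Proposition 6, perturb the cubic part of Example 4.2 slightly so that (N) holds. The map $\widehat Q$ still contracts a small arc around $(1,0)$ into its interior. By (11), for an open set of starting points the directions $u_k$ converge to its fixed point $u_*$.

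Let $\Lambda$ be a nonzero linear form with $\Lambda(u_*)=0$, so that $\Lambda(z_k)=o(|z_k|)$. For $p\ge1$ and large $k_0$, put

$$h(z)=\Lambda(z)^p-\sum_{k\ge k_0}\Lambda(z_k)^p\,\chi(|z|/|z_k|).$$

The summands have disjoint supports, and their $j$th derivatives are $o(|z_k|^{p-j})$. So $h$ is a $\mathcal C^p$ relation with Taylor polynomial $\Lambda^p$. By Lemma 2(ii), the run identifies a $\mathcal C^p$ surface that does not contain $\mathcal M$ to order $p$.

For $p=1$, the equations $h=0$, $x_3=0$ define an identified $\mathcal C^1$ curve. Thus the $\mathcal C^2$ smoothness used in [1] cannot be weakened to $\mathcal C^1$ in the dimension statement of Theorem 5(a). □

## 5. Concluding Remarks

The methods unified in [1] all reach the active manifold, but they reveal different amounts of it. For the analytic problems studied here, and almost every nearby start, a constant-step first-order run with nonresonant multipliers determines the dimension among $\mathcal C^2$ manifolds exactly when $\mu_d>\mu_1^2$. A Newton run satisfying the generic condition (N) determines it regardless of conditioning. We have not treated variable step sizes, quasi-Newton matrices or rounding errors, each of which may change what the iterates reveal.
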